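# Faster Convex Multiple Sequence Alignment via Exact-Penalty Dual Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Sequence Alignment (MSA) is a basic NP-hard problem of sequence analysis. Its atomic-norm relaxation can be solved by the entropy-regularized dual decomposition of Zhang, Yen, Ravikumar and Dhillon. For $N$ sequences of length at most $L$ over a fixed alphabet, their bound is $O(NLR/\epsilon)$ iterations for an $\epsilon$-optimal dual value. However, $R$ is the norm of an unknown dual solution, and the guarantee provides no feasible point. In this work, we give a deterministic algorithm that returns a feasible point and a dual certificate with gap $\epsilon$ after $O((N+V)\log^3(NL)/\epsilon)$ iterations, each of cost almost linear in the size of the relaxation. Here $V\le NL$ is the total deviation of the sequence lengths from their median. The constant $R$ is thus removed on every input, and for sequences of similar lengths the dependence on $L$ drops from linear to polylogarithmic. On explicit instances covering the whole range $N\le V=O(NL)$, the new bound is smaller by a factor $L\sqrt N$, up to logarithms.

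## 1 Introduction

*Multiple Sequence Alignment (MSA)* asks for a joint alignment of a collection of sequences. It is NP-hard under the standard objectives [7], and most software relies on progressive or local-search heuristics [13].

Yen et al. [15] relaxed the Star Alignment objective to a convex program over the intersection of two atomic polytopes. The rate of their solver involves geometric constants that are not bounded in terms of the input. Zhang et al. [16] applied entropy smoothing [11, 12] to obtain *Entropy-Regularized Dual Decomposition (ERDD)*. Their main result (Corollary 1 of [16]) states that

$$NLR\sqrt{12|\Sigma|\log|\Sigma|}\,/\,\epsilon \tag{1}$$

iterations give an $\epsilon$-optimal dual value, where $\Sigma$ is the alphabet and $R$ is the least Euclidean norm of a maximizer of the smoothed dual. To our knowledge, this is still the best first-order guarantee for the program. It leaves $R$ unbounded, and we show that $R$ can be of order $L\sqrt N$. Generic cutting-plane and interior-point methods have a better dependence on $\epsilon$, but their iteration bounds are polynomial in $L$.

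The tools for such problems have since improved. Sherman [14] introduced area-convex regularizers, in which the variables of one player weight the regularizer of the other; see also [10]. They were combined with rounding [2] and an exact penalty for optimal transport in [9]. Closest to our method, Chen, Graur and Sidford [5] use a weighted, shifted entropy and convex-flow subproblems for multi-commodity flow. We borrow all of these ideas, as well as primal-dual extrapolation [4]. These results do not give our bound directly. We need an exact penalty for MSA whose weight does not grow with $L$. The penalty we find is a maximum of sums of positive parts, and a single sum can involve variables of total mass $\Theta(L)$.

In this paper, we propose *Exact-Penalty Dual Decomposition (EPDD)*. Let $V$ be the total deviation of the sequence lengths from their median. EPDD finds an exactly feasible point and a dual point with gap $\epsilon$ in

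$$O\!\left(\frac{|\Sigma|^2\,(N|\Sigma|^2+V)\,\log^3(NL|\Sigma|)}{\epsilon}\right) \tag{2}$$

iterations (Corollary 1). For a fixed alphabet, unit penalties and $V=O(N)$, the bound on total work falls from $N^2L^3R/\epsilon$ to $N^2L\min\{N,L\}/\epsilon$, up to subpolynomial factors (Corollary 2). The improvement is asymptotic: our constants are large, the explicit power of $|\Sigma|$ is higher than in (1), and we report no experiments.

## 2 Multiple Sequence Alignment

Let $\sigma=|\Sigma|$. Every sequence consists of a start symbol $*$, letters of $\Sigma$, and an end symbol $\#$. The data are sequences $x_1,\dots,x_N$ of lengths $2\le T_n\le L$. An alignment of two sequences pays $d_I$, $d_D$ or $d_M$ for each insertion, deletion or mismatch. We scale these penalties to lie in $[0,1]$, and speak of *unit penalties* when all three equal 1.

*Star Alignment* seeks a consensus of length at most $L$ whose total alignment cost to the data is smallest. We write $\mathrm{OPT}$ for this cost. With $\tau$ an integer median of the lengths, set

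$$V=\sum_{n=1}^N|T_n-\tau|,\qquad \Lambda=V+N(\sigma^2+2),\qquad B=2(\sigma^2+2)\Lambda .$$

In running times, arithmetic operations, $\exp$ and $\log$ have unit cost.

## 3 Convex Relaxation

We recall the relaxation of [15, 16] in terms of flows. The *trellis* has nodes $(1,*)$, $(l,c)$ for $2\le l<L$ and $c\in\Sigma$, and $(l,\#)$ for $2\le l\le L$. Each node $(l,c)$ with $c\ne\#$ has an arc to every node of layer $l+1$. A consensus is a path from $(1,*)$ to a $\#$-node.

The *alignment graph* of $x_n$ has a vertex $(i,l,c)$, in row $i$ and column $l$, for each $i\in[T_n]$ and each trellis node $(l,c)$. Each edge $e$ has a cost $D[e]$ and lies over a trellis node or arc $\pi(e)$:

| Type | Edge | $D[e]$ | $\pi(e)$ |
|---|---|---|---|
| insertion | $(i,l,c)\to(i+1,l,c)$ | $d_I$ | $(l,c)$ |
| deletion | $(i,l,c)\to(i,l+1,c')$ | $d_D$ | $(l,c)\to(l+1,c')$ |
| matching | $(i,l,c)\to(i+1,l+1,c')$ | $d_M\,\mathbb I(x_n[i+1]\ne c')$ | $(l,c)\to(l+1,c')$ |

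An alignment is a path from $(1,1,*)$ to a sink $(T_n,l,\#)$. Let $E$ be the disjoint union of the $N$ edge sets, and $m=|E|=O(NL^2\sigma^2)$. The graphs of [16] also contain edges consistent with no consensus. We omit them: they vanish at every feasible point, and giving them large multipliers preserves any dual value below.

The set $\mathcal A\subset\{0,1\}^E$ consists of all choices of one alignment per sequence. The set $\mathcal P\subset\{0,1\}^E$ consists of the vectors whose support lies over a single consensus. The relaxation is

$$G^*=\min\{\langle D,W\rangle:\ W\in Conv(\mathcal A)\cap Conv(\mathcal P)\}. \tag{3}$$

Here $Conv(\mathcal A)$ is a product of unit-flow polytopes. Let $\mathcal Q$ be the set of unit flows on the trellis, recorded on both nodes and arcs. Then

$$Conv(\mathcal P)=\{U:\ 0\le U\le q\circ\pi\ \text{ for some }q\in\mathcal Q\}. \tag{4}$$

The inclusion $\subseteq$ is clear. For the converse, draw a consensus with marginals $q$ and keep each edge $e$ over it with probability $U[e]/q(\pi(e))$.

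Let $q^\ell\in\mathcal Q$ be the marginals of a uniformly random consensus of length $\ell$. Our starting point is that half of this capacity already supports cheap alignments of any data.

**Lemma 1 (Half-Capacity Point).** *There is $W^0\in Conv(\mathcal A)$, computable in $O(m)$ time, with $W^0\le\frac12q^\tau\circ\pi$ and $\langle D,W^0\rangle\le\Lambda$.*

*Proof.* Fix a sequence $x$ of length $T$ and let $s=\min\{T,\tau\}-1$. Draw $k$ uniformly from $[\sigma^2]$ and put $j=\max\{s-k,0\}$. Consider two paths in the row-column grid:

- The lower path makes insertions to $(T-j,1)$, then $j$ matchings to $(T,j+1)$, then deletions to $(T,\tau)$.
- The upper path makes deletions to $(1,\tau-j)$, then $j$ matchings to $(j+1,\tau)$, then insertions to $(T,\tau)$.

On each path, label column 1 by $*$ and column $\tau$ by $\#$. A column entered in row $i$ by a matching other than the last one is labeled $x[i]$, which is a letter. All other columns receive independent uniform letters.

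Each path uses an edge $e$ with probability at most $q^\tau(\pi(e))$. Indeed, insertions occur only in columns 1 and $\tau$, where this capacity is 1. Given $j$, a deletion edge has probability $0$ or $q^\tau(\pi(e))$. A matching edge determines $k$ through its diagonal, so if it can occur at all, its probability is at most $\sigma^{-2}\le q^\tau(\pi(e))$.

No edge can occur in both a lower and an upper path. Their insertions use different columns, their deletions use different rows, and their matchings have $i-l\ge1$ and $i-l\le-1$ respectively. The average of the two expected paths is therefore at most $\frac12q^\tau\circ\pi$.

Each path has at most $|T-\tau|+2k$ insertions and deletions and at most one mismatch. Its expected cost is at most $|T-\tau|+\sigma^2+2$, and these bounds sum to $\Lambda$. The expectation is computed by enumerating the at most $\min\{\sigma^2,T\}$ values of $j$, in $O(L\sigma^2)$ time each. □

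## 4 Exact Penalty and Accelerated Dual Decomposition

### 4.1 Dual Decomposition

We use the same dual function as [16],

$$G(Y)=\min_{W\in Conv(\mathcal A),\ U\in Conv(\mathcal P)}\ \langle D,W\rangle+\langle Y,W-U\rangle\ \le\ G^*,$$

but measure the disagreement between $W$ and $U$ differently. Partition $E$ into *groups*:

- The *entry group* of $x_n$ contains all edges of its graph that lead from a non-$\#$ vertex to a $\#$-vertex.
- The *exit group* of $x_n$ contains the edges $(T_n-1,l,\#)\to(T_n,l,\#)$ for $2\le l\le L$.
- Every remaining edge is a singleton group.

Write $W(g)=\sum_{e\in g}W[e]$. For $W\in Conv(\mathcal A)$ we have $W(g)\le1$, with equality on entry groups. For $U\in Conv(\mathcal P)$ we have $U(g)\le1$ on all groups other than entry groups.

Let $y=(\alpha,v)$ consist of a probability vector $\alpha$ on the groups and a vector $v\in[0,1]^E$. Put $Y(y)[e]=\alpha_gv_e$ for $e\in g$. The *violation* of $\Delta\in\mathbb R^E$ is

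$$\nu(\Delta)=\max_g\sum_{e\in g}\max\{\Delta[e],0\}=\max_y\,\langle Y(y),\Delta\rangle .$$

We will minimize $\langle D,W\rangle+B\,\nu(W-U)$ over $Conv(\mathcal A)\times Conv(\mathcal P)$.

### 4.2 Weighted Regularization & Acceleration

Set

$$\kappa=1/m,\qquad \lambda=\log(10m)\ge3,\qquad C=250,\qquad \eta=1/(500C^2\lambda^2).$$

We represent a pair $(W,U)$ by the shifted point $p=(w,u)=(W+\kappa\mathbf 1,U+\kappa\mathbf 1)$, and let $X$ be the set of these points. With $\varphi(s)=s\log s-s$, define

$$\omega_g(p,v)=\sum_{e\in g}\big[C\varphi(w_e)+C\varphi(u_e)+(w_e+u_e)v_e^2\big],$$

$$r(p,y)=\sum_g\alpha_g\,\omega_g(p,v)+\frac1\eta\sum_g\alpha_g\log\alpha_g .$$

In Algorithm 1, $\ell_t$ denotes the affine function tangent to $r(\cdot,y_t)$ at $\bar p_t$.

**Algorithm 1** ConvexMSA-EPDD

**Input:** the data, an iteration count $K$ and a tolerance $\xi\in(0,1)$.

Let $p_0=\bar p_0$ represent $(W^0,W^0)$. Set $S_0=\Delta_0=0$ and $y_0=\arg\min_yr(p_0,y)$. For $t=1,\dots,K$:

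1. Let $y_t$ maximize $\Phi_t(y)=\langle Y(y),S_{t-1}+\Delta_{t-1}\rangle-r(p_{t-1},y)$. Put $Y_t=Y(y_t)$.
2. Let $p_t\in X$, representing $(W_t,U_t)$, approximately minimize, in the sense of (5) below,
$$f_t(p)=\langle D/B,W\rangle+\langle Y_t,W-U\rangle+r(p,y_t)-\ell_{t-1}(p).$$
3. Obtain $\bar p_t=(w_t,\bar u_t)$ by multiplying $u_t$ on each entry group $g$ by $w_t(g)/u_t(g)$.
4. Put $\Delta_t=W_t-U_t$ and $S_t=S_{t-1}+\Delta_t$.

**Output:** $\hat W=\frac1K\sum_tW_t$, $\ \hat U=\frac1K\sum_tU_t$, and $\hat Y=-\frac BK\sum_t\nabla_uf_t(p_t)$.

Step 1 has a closed form. Define

$$\psi_{t,g}=\max_{v\in[0,1]^g}\Big\{\sum_{e\in g}v_e\,(S_{t-1}+\Delta_{t-1})[e]-\omega_g(p_{t-1},v)\Big\}.$$

The maximizer $v_{t,e}$ is $(S_{t-1}+\Delta_{t-1})[e]/(2w_{t-1,e}+2u_{t-1,e})$ clipped to $[0,1]$, and $\alpha_{t,g}\propto\exp(\eta\psi_{t,g})$. Note that $y_1=y_0$.

Step 3 keeps the mass of entry groups bounded without adding a constraint to Step 2. The point $\bar p_t$ need not lie in $X$.

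The function $f_t$ is a sum of convex functions of single coordinates, so Step 2 splits in two.

**Subproblem 1.** The minimization over $W$ consists of $N$ independent convex-cost flow problems.

**Subproblem 2.** Let $f_e$ be the term of $f_t$ that depends on $U[e]$, and let $U_e^*$ minimize it over $[0,1]$. For fixed $q$ in (4), the best choice is $U[e]=\min\{q(\pi(e)),U_e^*\}$. What remains is a flow problem on the trellis in which a node or arc $j$ has the convex cost $\sum_{e:\pi(e)=j}f_e(\min\{q(j),U_e^*\})$.

We require only

$$\langle\nabla f_t(p_t),p-p_t\rangle\ge-\xi\quad\text{for all }p\in X,\qquad U_t[e]\le U_e^*\quad\text{for all }e. \tag{5}$$

Appendix A achieves this deterministically in $m^{1+o(1)}\,\mathrm{polylog}(2/\xi)$ time. For comparison, an iteration of ERDD updates all $m$ coordinates.

## 5 Convergence Analysis

We first show that the penalty is exact, by turning any pair $(W,U)$ into a feasible point. We then bound the penalized gap of Algorithm 1. The iteration complexity follows by combining the two.

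**Theorem 1 (Exact Penalty).** *Given $W\in Conv(\mathcal A)$ and $U\in Conv(\mathcal P)$, one can compute in $O(m)$ time a feasible point $W'$ of (3) with*

$$\langle D,W'\rangle\le\langle D,W\rangle+B\,\nu(W-U).$$

*Proof.* Let $\delta=\nu(W-U)$, and let $q\in\mathcal Q$ satisfy $U\le q\circ\pi$. If $\delta\ge1/2$, return $W^0$.

Otherwise, decompose $W$ into paths. Multiply the weight of each path by $\min\{1,U[e]/W[e]\}$ for its entry edge $e$, and likewise for its exit edge if it has one. Each sequence loses at most $2\delta$ of its flow. Scale down further so that each has value exactly $1-2\delta$, and call the result $\tilde W\le W$. No explicit decomposition is needed: fix the new values on entry edges, propagate them backward proportionally, and accumulate them forward along the $\#$-vertices.

On entry and exit edges, $\tilde W\le U\le q\circ\pi$. Any other insertion edge over $(l,\#)$ carries no more flow than the exit edge of its column, so it obeys the same capacity. Every remaining edge has two non-$\#$ endpoints, so $q^L(\pi(e))\ge\sigma^{-2}$. It is also a singleton group, so $\tilde W[e]\le q(\pi(e))+\delta$. Hence

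$$\tilde W\le(q+\sigma^2\delta\,q^L)\circ\pi .$$

Put $a=1/(1+2(\sigma^2+1)\delta)$, $b=2(\sigma^2+2)\delta a$, and $W'=a\tilde W+bW^0$. Then

$$a(1-2\delta)+b=1,\qquad a(1+\sigma^2\delta)+b/2=1 .$$

The first identity gives $W'\in Conv(\mathcal A)$. The second, with Lemma 1 and (4), gives $W'\in Conv(\mathcal P)$. Since $D\ge0$ and $a\le1$, the cost is at most $\langle D,W\rangle+b\Lambda\le\langle D,W\rangle+B\delta$. □

**Lemma 2 (Stability).** *For all $t\ge0$ and all groups $g$:*

*(i) $w_t(g)\le2$ and $u_t(g)\le10$, and every coordinate of $p_t$ and $\bar p_t$ has logarithm in $[-\lambda,\lambda]$;*

*(ii) $|\log(\alpha_{t+1,g}/\alpha_{t,g})|\le1/(2\lambda)$.*

*Proof.* Both claims hold for $t=0$. Suppose they hold up to $t-1$.

For (i), it suffices to show $u_t(g)\le10$ on entry groups. The other masses are at most 2, and all coordinates of $p_t$ and $\bar p_t$ then lie in $[\kappa/10,2]$. Let $g$ be an entry group and $\rho=\alpha_{t-1,g}/\alpha_{t,g}$, so that $|\rho-1|\le1/\lambda$. For $e\in g$, the derivative $\partial f_t/\partial u_e$ vanishes at the point $z_e$ given by

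$$\log z_e=\rho\Big(\log\bar u_{t-1,e}+\frac{v_{t-1,e}^2}{C}\Big)+\frac{v_{t,e}-v_{t,e}^2}{C}\le\log\bar u_{t-1,e}+1+\frac3C .$$

By (5), $u_{t,e}\le\max\{\kappa,z_e\}\le\kappa+3\bar u_{t-1,e}$. Since $\bar u_{t-1}(g)=w_{t-1}(g)\le2$, we get $u_t(g)\le7$.

For (ii), part (i) gives $\sum_{e\in g}|\Delta_s[e]|\le12$ and $|\omega_g(p_s,v)|\le24C\lambda$ for $s\le t$. Thus $|\psi_{t+1,g}-\psi_{t,g}|\le36+48C\lambda\le50C\lambda$ for every $g$. The logarithm in (ii) is therefore at most $100C\lambda\eta\le1/(2\lambda)$ in absolute value. □

**Theorem 2 (Convergence of EPDD).** *The output of Algorithm 1 satisfies*

$$\langle D,\hat W\rangle+B\,\nu(\hat W-\hat U)-G(\hat Y)\le O\Big(\frac{B\lambda}{\eta K}\Big)+B\xi ,$$

*where the implied constant is absolute.*

*Proof.* Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. The Bregman divergence of both $r(\cdot,y_t)$ and $f_t$ is

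$$\mathrm{KL}_t(p,p')=C\sum_g\alpha_{t,g}\sum_{e\in g}\big[\mathrm{kl}(w_e,w'_e)+\mathrm{kl}(u_e,u'_e)\big].$$

Define $y_{K+1}$ by Step 1, and abbreviate $b_{t,s}=\langle Y_s,\Delta_t\rangle$ and $r_{t,s}=r(p_t,y_s)$. By Lemma 2, $|b_{t,s}|\le12$ and $|r_{t,s}|=O(\lambda/\eta)$.

Within one group, whose index we suppress, regard $p$ as a vector with $2|g|$ coordinates, and repeat $v_e$ in both coordinates belonging to $e$. With entrywise roots and products, put

$$h_t=\|\sqrt{p_t}-\sqrt{p_{t-1}}\|_2,\qquad \beta_s=\|\sqrt{p_{s-2}}\,(v_s-v_{s-1})\|_2,\qquad \gamma_s=|\sqrt{\alpha_s}-\sqrt{\alpha_{s-1}}| .$$

We measure the movement of the iterates by

$$P_t=\sum_g\alpha_{t-1}h_t^2,\qquad Q_s=\sum_g\big(\alpha_s\beta_s^2+\gamma_s^2/\eta\big),$$

with $h_0=P_0=0$.

**Primal steps.** Fix any $p=(w,u)\in X$, representing $(W,U)$. Put $p^\circ=(w,w)$ and $Z_t=-\nabla_uf_t(p_t)$. Since $p^\circ-p=(0,W-U)$, condition (5) gives

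$$f_t(p^\circ)\ge f_t(p_t)-\xi-\langle Z_t,W-U\rangle+\mathrm{KL}_t(p^\circ,p_t).$$

The three-point identity gives

$$\mathrm{KL}_t(p^\circ,p_t)-\mathrm{KL}_t(p^\circ,\bar p_t)-\mathrm{KL}_t(\bar p_t,p_t)=C\sum_g\alpha_{t,g}\sum_{e\in g}(w_e-\bar u_{t,e})\log\frac{\bar u_{t,e}}{u_{t,e}} .$$

The right side is zero. The logarithm vanishes outside entry groups and is constant on each entry group, where $w(g)=1+\kappa|g|=\bar u_t(g)$. Substituting $r(\cdot,y_t)=\ell_t+\mathrm{KL}_t(\cdot,\bar p_t)$, and the same identity for $t-1$, yields

$$\begin{aligned}&\langle D/B,W\rangle+\langle Z_t,W-U\rangle+\ell_t(p^\circ)-\ell_{t-1}(p^\circ)+\xi\\&\quad\ge\langle D/B,W_t\rangle+b_{t,t}+r_{t,t}-r_{t,t-1}+\mathrm{KL}_{t-1}(p_t,\bar p_{t-1})+\mathrm{KL}_t(\bar p_t,p_t).\end{aligned}$$

By the lower bound on $\mathrm{kl}$ and the triangle inequality,

$$\mathrm{KL}_{t-1}(p_t,\bar p_{t-1})+\mathrm{KL}_{t-1}(\bar p_{t-1},p_{t-1})\ge\tfrac C2P_t .$$

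Also, $p^\circ$ and $\bar p_t$ have mass at most 4 on every group, so $|\ell_t(p^\circ)|=O(\lambda/\eta)$. Summing over $t$ and minimizing over $p$, we obtain

$$\frac KB\big(\langle D,\hat W\rangle-G(\hat Y)\big)\le O(\lambda/\eta)+K\xi-\sum_{t=1}^K\Big[b_{t,t}+r_{t,t}-r_{t,t-1}+\frac C2P_t\Big]. \tag{6}$$

**Dual steps.** Each $v_{t,e}$ maximizes over $[0,1]$ a quadratic with leading coefficient $-(w_{t-1,e}+u_{t-1,e})$. Replacing $v_{t+1}$ by $v_t$ therefore increases $\Phi_t(y_{t+1})$ by at least $\sum_g\alpha_{t+1}\beta_{t+1}^2$. Then replacing $\alpha_{t+1}$ by $\alpha_t$ increases it by exactly $\eta^{-1}\sum_g\mathrm{kl}(\alpha_{t+1},\alpha_t)$. Hence $\Phi_t(y_{t+1})\le\Phi_t(y_t)-Q_{t+1}$.

By definition,

$$\Phi_{t+1}(y_{t+1})-\Phi_t(y_{t+1})=2b_{t,t+1}-b_{t-1,t+1}-r_{t,t+1}+r_{t-1,t+1}.$$

Moreover, $\Phi_1(y_1)=O(\lambda/\eta)$ and $\Phi_{K+1}(y_{K+1})\ge\nu(S_K)-O(\lambda/\eta)$. Summing gives

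$$K\nu(\hat W-\hat U)\le O(\lambda/\eta)+\sum_{t=1}^K\big[2b_{t,t+1}-b_{t-1,t+1}-r_{t,t+1}+r_{t-1,t+1}-Q_{t+1}\big]. \tag{7}$$

**Cross terms.** For an array $c$, write $\Box c_{t,s}=c_{t,s}-c_{t-1,s}-c_{t,s-1}+c_{t-1,s-1}$. When (6) and (7) are added, the $t$-th summand is

$$\Box b_{t,t+1}-\Box r_{t,t+1}-\Box r_{t,t}-\tfrac C2P_t-Q_{t+1}+(b_{t,t+1}-b_{t-1,t})+(r_{t-1,t-1}-r_{t,t}).$$

The last two terms telescope to $O(\lambda/\eta)$, and $\Box r_{1,1}=0$ because $y_1=y_0$. We claim that for $c\in\{b,r\}$, $s\in\{t,t+1\}$ and $s\ge2$,

$$|\Box c_{t,s}|\le33P_t+4P_{t-1}+Q_s/3. \tag{8}$$

Given (8), the three mixed differences sum to at most $111\sum_{t=1}^KP_t+\sum_{t=1}^KQ_{t+1}$. As $111\le C/2$, the theorem follows.

To prove (8), let $F(p,v)$ be $\sum_{e\in g}v_e(w_e-u_e)$ if $c=b$, and $\omega_g(p,v)$ if $c=r$. Put $J(v)=F(p_t,v)-F(p_{t-1},v)$. The contribution of the group to $\Box c_{t,s}$ is

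$$(\alpha_s-\alpha_{s-1})J(v_{s-1})+\alpha_s\big(J(v_s)-J(v_{s-1})\big). \tag{9}$$

By Lemma 2(i) and Cauchy–Schwarz,

$$|J(v)|\le(C\lambda+1)\|p_t-p_{t-1}\|_1\le2\sqrt{12}\,(C\lambda+1)h_t\le8C\lambda h_t .$$

By Lemma 2(ii), weights at most three steps apart differ by a factor of at most 2. So $|\alpha_s-\alpha_{s-1}|\le3\gamma_s\sqrt{\alpha_{t-1}}$, and the first term of (9) has absolute value at most

$$24C\lambda\gamma_s\sqrt{\alpha_{t-1}}\,h_t\le\alpha_{t-1}h_t^2+144C^2\lambda^2\gamma_s^2\le\alpha_{t-1}h_t^2+\gamma_s^2/(3\eta).$$

For the second term, note that $\|\sqrt{p_t}+\sqrt{p_{t-1}}-2\sqrt{p_{s-2}}\|_2\le h_t+2h_{t-1}$ and $\|v_s-v_{s-1}\|_\infty\le1$. Cauchy–Schwarz then gives

$$|J(v_s)-J(v_{s-1})|\le2\|(p_t-p_{t-1})(v_s-v_{s-1})\|_1\le2h_t(2\beta_s+h_t+2h_{t-1})\le\tfrac13\beta_s^2+16h_t^2+2h_{t-1}^2 .$$

Multiply by $\alpha_s$, and use $\alpha_s\le2\alpha_{t-1}$ and, for $t\ge2$, $\alpha_s\le2\alpha_{t-2}$. Adding the two bounds and summing over groups proves (8). □

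**Corollary 1 (Iteration Complexity).** *Let $0<\epsilon\le\Lambda$ and $\xi=\epsilon/(2B)$. After*

$$K=O\!\left(\frac{\sigma^2(N\sigma^2+V)\log^3m}{\epsilon}\right)$$

*iterations, Algorithm 1 followed by the procedure of Theorem 1 yields $W'\in Conv(\mathcal A)\cap Conv(\mathcal P)$ and $\hat Y$ with*

$$G(\hat Y)\le G^*\le\langle D,W'\rangle\le G(\hat Y)+\epsilon .$$

*Proof.* Apply Theorem 1 to $(\hat W,\hat U)$, and use Theorem 2 with $\lambda/\eta=O(\log^3m)$. □

For $\epsilon>\Lambda$, the pair $(W^0,0)$ already suffices.

The bound also has a relative form. Under unit penalties $V\le\mathrm{OPT}$, and $\mathrm{OPT}\ge N/2$ unless more than half of the sequences are identical. Outside that case, accuracy $\theta\cdot\mathrm{OPT}$ for (3) takes $O(\sigma^4\log^3m/\theta)$ iterations, whatever the lengths.

Lemma 1 also lets us discard the part of each graph that is far from the diagonal.

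**Corollary 2 (Running Time).** *Assume unit penalties, and let $m'=NL\sigma^2\min\{L,\Lambda\}$. A pair as in Corollary 1, given by its nonzero entries, can be computed in time $(m')^{1+o(1)}(B/\epsilon)\,\mathrm{polylog}(B/\epsilon)$.*

*Proof.* Keep only the vertices with $|i-l|\le3\Lambda$. The remaining graphs and the trellis have size $O(m')$. The paths of Lemma 1 survive, since each has at most $2\Lambda$ insertions and deletions. All the arguments above therefore apply to the smaller graphs, and the resulting $W'$ is feasible for (3).

Let $Y$ be the positive part of the resulting $\hat Y$, extended by zero. Let $H=\max_{U\in Conv(\mathcal P)}\langle Y,U\rangle$, and let $a_n\ge0$ be the least $(D+Y)$-cost of a surviving alignment of $x_n$. Taking the positive part makes no path cheaper and, by (4), leaves the maximum over $U$ unchanged. Thus

$$\sum_na_n-H\ge\langle D,W'\rangle-\epsilon\ge-\Lambda .$$

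Lemma 1 gives $\sum_na_n\le\Lambda+H/2$. Together these imply $\sum_na_n\le3\Lambda$. A path through a discarded vertex costs more than $3\Lambda$, so $a_n$ is also the least cost in the full graph. Hence $G(Y)=\sum_na_n-H\ge\langle D,W'\rangle-\epsilon$. □

The polylogarithmic dependence on $L$ does not rely on fast flow algorithms, if one accepts a worse dependence on $B/\epsilon$.

**Corollary 3 (Dynamic Programming Only).** *A pair as in Corollary 1 can be found in $O(B\lambda^3/\epsilon+B^2\lambda/\epsilon^2)$ iterations whose subproblems are solved by dynamic programming and sorting, in $m\,\mathrm{polylog}(mB/\epsilon)$ time per iteration.*

*Proof.* On singleton groups, fix $v_e=1$ and set $\omega_g=0$. The identity $\nu(\Delta)=\max_y\langle Y(y),\Delta\rangle$ persists. Lemma 2, (6) and (7) remain valid for any smaller $\eta$, with $\mathrm{KL}_t$ and $P_t$ summed over entry and exit groups only. The estimate of (9) on those groups is unchanged.

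Singletons contribute nothing to $\Box r$. Their contribution to $\Box b_{t,t+1}$ is at most

$$2\sum|\alpha_{t+1}-\alpha_t|\le4\Big(\sum\gamma_{t+1}^2\Big)^{1/2}\le\sum\gamma_{t+1}^2/\eta+4\eta ,$$

where the sums run over singletons. The first term is their share of $Q_{t+1}$. So Theorem 2 holds with an additional $4B\eta$, and we replace $\eta$ by $\min\{\eta,\epsilon/(16B)\}$. The cost per iteration is established in Appendix A. □

## 6 Examples

Since (1) contains $R$, comparing it with (2) requires a lower bound on $R$. In this section the alphabet is fixed and contains letters $\mathtt A$ and $\mathtt C$, and the penalties are unit.

**Proposition 1.** *Let $4\mid N$, $k\ge1$ and $L\ge3k+2$. For $j=0,1,2,3$, take $N/4$ copies of the sequence $*\mathtt A\cdots\mathtt A\#$ of length $L-jk$. Then $V=Nk$ and $G^*\ge Nk/8$, and every $Y$ with $G(Y)\ge G^*/2$ has $\|Y\|_2\ge k\sqrt N/16$.*

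*Proof.* Taking $\tau=L-k$ gives $V=Nk$. Let $W\le q\circ\pi$ be feasible. Each of the three edge types brings at most $q(l,\#)$ flow into the sink $(T_n,l,\#)$. Let $\rho_j$ be the sum of $q(l,\#)$ over all $l$ with $|l-(L-jk)|<k/2$, so that $\sum_j\rho_j\le1$. A path ending in column $l$ costs at least $|T_n-l|$. Hence

$$\langle D,W\rangle\ge\frac N4\cdot\frac k2\sum_j(1-3\rho_j)\ge\frac{Nk}8 .$$

Now let $W$ align each sequence with itself at zero cost, and obtain $U$ by removing the last edge of each path. Then $U$ lies over the consensus $*\mathtt A^{L-2}\#$, so $G(Y)\le\langle Y,W-U\rangle\le\sqrt N\,\|Y\|_2$. □

By Theorem 1 of [16], the maximizer that defines $R$ is $O(\epsilon)$-optimal for $G$. So $R\ge k\sqrt N/16$ once $\epsilon$ is below a small constant times $Nk$. On these instances the two guarantees are as follows.

| Iteration bound | general $k$ | $k=1$ | $k=\Theta(L)$ |
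|---|---|---|---|
| ERDD, (1) | $\Omega(N^{3/2}Lk/\epsilon)$ | $\Omega(N^{3/2}L/\epsilon)$ | $\Omega(N^{3/2}L^2/\epsilon)$ |
| EPDD, (2) | $\tilde O(Nk/\epsilon)$ | $\tilde O(N/\epsilon)$ | $\tilde O(NL/\epsilon)$ |

The first row evaluates the bound (1); it is not a lower bound on the actual behavior of ERDD.

The pair $(W,U)$ in the proof has cost 0 and violation 1. The weight $B=O(N+V)$ in Theorem 1 is therefore optimal up to a constant on this family. We do not know whether a different method can remove $V$ from (2).

Finally, Lemma 1 exposes a limit of the relaxation itself. If half of the sequences are $*\mathtt A^{L-2}\#$ and half are $*\mathtt C^{L-2}\#$, the triangle inequality gives $\mathrm{OPT}\ge N(L-2)/2$, whereas $G^*\le N(\sigma^2+2)$. The integrality gap of (3) is thus $\Omega(L)$. Like the guarantees of [15, 16], ours concern the convex program and not the quality of a rounded alignment.

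## 7 Appendix A: Solving the Subproblems

We use Theorem 1.1 of [3]: on a graph with $M$ edges, integer demands and capacities bounded by $A_1$, and integer costs bounded by $A_2$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log A_1\log A_2$. Almost-linear convex-cost flow is due to [6]. To avoid its barrier assumptions, we reduce to the linear case, in the spirit of scaling [8] and iterative refinement [1].

**Accuracy needed.** The formula for $U$ in Subproblem 2 ensures the second condition in (5). For the first, it suffices to minimize $f_t$ to additive error $\xi'=\xi^2/(4Cm^2)$. Indeed, the Hessian of $f_t$ is at most $CmI$ on $X$, and $X$ has squared diameter at most $2m$. For $p\in X$ and $s\in(0,1]$,

$$-\xi'\le f_t(p_t+s(p-p_t))-f_t(p_t)\le s\langle\nabla f_t(p_t),p-p_t\rangle+s^2Cm^2 .$$

Taking $s=\xi/(2Cm^2)$ gives the condition.

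**Reduction to linear costs.** Split the trellis nodes into arcs, and give each network a common sink. Step 2 becomes a flow problem on $O(m)$ arcs of unit capacity. Its arc costs are convex, and are $O(m\lambda)$-Lipschitz by Lemma 2. Evaluating every arc cost at one point takes $O(m)$ time in total.

Restrict the flows to multiples of $\zeta$, where $1/\zeta$ is an integer. By flow integrality, any flow can be rounded to this grid with a change of at most $\zeta$ per arc. The optimum therefore rises by $O(m^2\lambda\zeta)$.

Given a grid flow $z$, let $c_a(\delta)$ be the change in the cost of arc $a$ when its flow changes by $\delta$. Let $\tilde c_a\ge c_a$ be the piecewise-linear interpolant at those points among $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\dots$ that keep the flow in $[0,1]$, defined on their convex hull. Minimizing $\sum_a\tilde c_a$ over circulations is a linear minimum-cost flow problem on $O(m\log(1/\zeta))$ arcs, and it has a solution on the grid.

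Let $z+\delta$ be an optimal grid flow. If $\delta_a\ne0$, some interpolation point lies between $\delta_a/2$ and $\delta_a$. Convexity and $c_a(0)=0$ then give $\tilde c_a(\delta_a/2)\le c_a(\delta_a)/2$. Since $\delta/2$ is a feasible circulation, one linear problem halves the gap to the grid optimum.

Rounding the slopes to multiples of $\zeta$ adds an error $O(m\zeta)$ per call, and makes all data integral after scaling. Take $1/\zeta$ to be a sufficiently large polynomial in $m/\xi$, and start from any integral flow. After $O(\log(m/\xi))$ calls the error is at most $\xi'$. The total time is $m^{1+o(1)}\,\mathrm{polylog}(2/\xi)$.

**The setting of Corollary 3.** Here the costs in an alignment graph are linear except on entry and exit edges. A shortest-path pass finds the cheapest route to each entry edge. Add its cost to that edge, together with the linear cost of the forced continuation along $\#$-vertices. What remains is a series-parallel network of constant depth. In each column, the entry edges that do not reach the sink are parallel and feed the exit edge, and the others reach the sink directly.

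The trellis reduces in the same way, since only the $\#$-nodes and their incoming arcs have nonlinear costs. On these networks each piecewise-linear problem above is solved by sorting: costs add in series, and slope lists merge in parallel. An iteration therefore takes $m\,\mathrm{polylog}(m/\xi)$ time.
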